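\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fim}{\texttt{fIM}}

\title{Confidence Bands for the Tails of the Treatment Effect Distribution:\\ A Staircase and a Triple Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the critical value of a uniform confidence band for the distribution of treatment effects can be. The experiment has $n$ observations per arm, the copula is unrestricted, and the marginals are regular: they have full support, light tails, and well-separated optimizers in the Makarov bounds. If the band reaches tail probability $n^{-\gamma}$, each edge has the asymptotic worst-case coverage of $\lceil\log_2\{1/(1-\gamma)\}\rceil$ independent one-sided intervals, for every $\gamma\in(0,1)$ at which this staircase does not jump. If it reaches $n^{-1}\exp\{(\log\log n)^2\}$, the required critical value grows like $\sqrt{2\log\log\log n}$. In both cases the formula of Imai and Okamoto (2026) gives at least $\{1-o(1)\}\sqrt{2\log\log n}$. We also prove a minimax lower bound on the median excess length of any valid band. It matches the triple logarithm, including its constant. For one-sided 95\% bands, it matches the staircase exactly over the first $10^{40}$ steps.
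\end{abstract}

\noindent\textbf{Keywords:} Confidence band, Makarov bounds, minimax lower bound, partial identification

\vspace{0.2cm}
\noindent\textbf{JEL Classification:} C12, C14, C21

\section{Introduction}\label{sec:intro}

The share of people who gain or lose a given amount from a program is a value of the distribution function of treatment effects. Rare but large gains and losses concern its tails. Even a randomized experiment only places this function between the Makarov bounds \citep{Makarov,Ruschendorf,FNS,WD}, so it is a standard example of an infinite-dimensional partially identified parameter.

\cite{IO} extend the confidence interval of \cite{IM} and \cite{Stoye} to such parameters, and name this distribution as a leading example. Their parameter space consists of all functions between the two bounds. They assign one endpoint to each evaluation point and maximize the critical value over the assignments. For treatment effects, however, the band only has to cover functions that some joint distribution of potential outcomes generates. This paper asks how much narrower it can then be.

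For regular marginals, the answer depends on how far into the tails the band extends. A one-sided band needs no more than the pointwise critical value as long as it stops at a tail probability $n^{-\gamma}$ with $\gamma<1/2$. Beyond this point, uniformity has a cost that no procedure can avoid. The critical value steps up at $\gamma=1/2,3/4,7/8,\dots$, and it grows like $\sqrt{2\log\log\log n}$ when the band covers nearly the whole range of the data. For every fixed $\gamma$, the critical value of \cite{IO} grows at least like $\sqrt{2\log\log n}$, the classical rate for the standardized empirical process \citep{Eicker,Jaeschke}. It can therefore be reduced by an unbounded factor, and our lower bound shows where the reduction ends.

The closest earlier work is as follows. \cite{FanPark} develop pointwise inference on the Makarov bounds, and we use their plug-in estimators. \cite{FGP} construct uniform bands for the two bound functions, without requiring unique optimizers, and combine them into a band for the distribution itself. \cite{FR08,FR19} show that the Makarov bounds are not uniformly sharp. The insight that attaining a bound at one point obstructs attaining it at another is theirs. We use a quantitative form of this obstruction, and we show exactly how often it can be evaded at the scale of sampling error. Our least favorable distribution stacks several copies of the classical coupling that attains the bound at one point; see \cite{FNS} and \cite{ZR}.

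A related literature constructs finite-sample simultaneous intervals for quantiles of individual effects from randomization tests \citep{Caughey,ChenLi,DuLi}. Those methods need no regularity conditions, whereas our results are asymptotic and do need them. To our knowledge, the staircase, the triple logarithm, and the accompanying lower bound are new.

\paragraph{Setup.}
Let $(Y_0,Y_1)$ have joint distribution $F$ with continuous marginals $F_0,F_1$. The parameter is $\theta(x)=\theta(x;F)\coloneqq P_F(Y_1-Y_0\le x)$. We observe two independent i.i.d.\ samples of size $n$, one from each marginal. Write $V_d\coloneqq F_d(1-F_d)$ and
\[
D(y,x)\coloneqq F_1(y)-F_0(y-x),\qquad V(y,x)\coloneqq V_1(y)+V_0(y-x).
\]
The Makarov bounds are $\theta_l(x)\coloneqq\sup_yD(y,x)$ and $\theta_u(x)\coloneqq1+\inf_yD(y,x)$. A hat indicates that the empirical distribution functions replace $F_0,F_1$. For $t\in\{l,u\}$, let $\hat\sigma_t^2(x)$ be $\hat V(y,x)$ evaluated at an optimizer $y$ in the definition of $\hat\theta_t(x)$. The band with critical value $c$ has the edges
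\begin{equation}\label{eq:band}
\hat\theta_l(x)-c\,\hat\sigma_l(x)/\sqrt n\qquad\text{and}\qquad\hat\theta_u(x)+c\,\hat\sigma_u(x)/\sqrt n .
\end{equation}
Let $\Phi$, $\phi$ and $z_p$ be the standard normal distribution function, density and $p$-quantile. We fix $\alpha\in(0,0.1]$ and write
\[
c_\alpha(\kappa)\coloneqq\Phi^{-1}\{(1-\alpha)^{1/\kappa}\}
\]
for the critical value of $\kappa$ independent one-sided intervals.

\paragraph{Overview.}
The lower edge can fail only where $\theta$ is close to $\theta_l$ relative to the standard error. At a point with tail probability $e=1-\theta_l(x)$, the standard error is about $\sqrt{e/n}$. We show that, at two separated points with tail probabilities $e'\le e$, the gaps $\theta-\theta_l$ add up to at least $e'$, up to logarithmic factors. Both points can therefore matter only if $ne'\lesssim\sqrt{ne}$. The expected tail counts at the points that matter must then fall at least as fast as
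\[
n,\quad n^{1/2},\quad n^{1/4},\quad n^{1/8},\ \dots
\]
Conversely, one joint distribution nearly touches the bound along such a sequence, and the estimation errors there are asymptotically independent. The effective number of comparisons is the number of terms of this sequence that the band reaches.

\paragraph{Paper Organization.}
Section~\ref{subsec:coverage} gives the worst-case coverage of \eqref{eq:band}. Section~\ref{subsec:lower} gives the lower bound for arbitrary bands. Section~\ref{sec:proofs} contains the proofs.

\section{Exact Coverage and Minimax Lower Bound}

\subsection{Exact Coverage}\label{subsec:coverage}

We work near a pair of benchmark marginals $F_0^\circ,F_1^\circ$, and a superscript $\circ$ marks quantities computed from them. Let $\I_l$ be $\R$ or a half-line $[\underline x,\infty)$, and let $\I_u$ be $\R$ or a half-line $(-\infty,\bar x]$. The first part of the following assumption asks for full support and light tails. The second is a version of the unique-optimizer condition of \cite{FanPark} that remains meaningful in the tails.

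\begin{assumption}\label{as:regular}
There is $C\ge1$ such that the following hold with $\Lambda(v)\coloneqq C\{\log(e/v)\}^C$.
\begin{itemize}
\item[(i)] Each $F_d^\circ$ has a continuous positive density $f_d^\circ$ on $\R$, and $1/\Lambda(V_d^\circ)\le f_d^\circ/V_d^\circ\le\Lambda(V_d^\circ)$.
\item[(ii)] For $t\in\{l,u\}$ and $x\in\I_t$, the optimum defining $\theta_t^\circ(x)$ is attained at a point $a_t(x)$. With $\sigma_t^2(x)\coloneqq V^\circ(a_t(x),x)$, for all $y\in\R$,
\[
|D^\circ(a_t(x),x)-D^\circ(y,x)|\ge\frac{\sigma_t^2(x)+V^\circ(y,x)}{\Lambda(\sigma_t^2(x))}\min\{1,|y-a_t(x)|\}^C .
\]
\end{itemize}
\end{assumption}

\begin{proposition}\label{prop:primitive}
Suppose that $f_d^\circ=\exp(-\omega_d)$, where $\omega_d''$ is continuous and $0<\inf\omega_d''\le\sup\omega_d''<\infty$ for $d=0,1$. Then Assumption~\ref{as:regular} holds for some half-lines $\I_l,\I_u$. If also $\sup\omega_1''<\inf\omega_0''$ or $\sup\omega_0''<\inf\omega_1''$, it holds with $\I_l=\I_u=\R$. The latter case includes all normal marginals with unequal variances.
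\end{proposition}

Each edge is reported up to a tail probability $\tau_n$, that is, on
\[
\X_{t,n}\coloneqq\{x\in\I_t:\tau_n\le\theta_t^\circ(x)\le1-\tau_n\}.
\]
We call a sequence \emph{negligible} if it is $o\{(\log n)^{-p}\}$ for every $p>0$.

\begin{assumption}\label{as:range}
Both $\tau_n$ and $1/(n\tau_n)$ are negligible. Moreover, $R_n\coloneqq\log n/\log(n\tau_n)$ converges to some $R\in[1,\infty]\setminus\{2,4,8,\dots\}$.
\end{assumption}

Let $\F_n$ be the set of all joint distributions whose marginal densities satisfy
\[
\sup_y|f_d(y)/f_d^\circ(y)-1|\le\rho_n\coloneqq(n\tau_n)^{-1/4},\qquad d=0,1 .
\]
There is no restriction on the copula. Define
\[
K_n\coloneqq\lceil\log_2R_n\rceil ,
\]
and let $\mathcal C_t(c)$ be the event that edge $t$ of \eqref{eq:band} lies on the correct side of $\theta(x)$ for all $x\in\X_{t,n}$.

\begin{theorem}\label{thm:coverage}
Under Assumptions~\ref{as:regular} and~\ref{as:range}, for every nonrandom sequence $c_n\ge0$ and each $t\in\{l,u\}$,
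\[
\inf_{F\in\F_n}P_F\{\mathcal C_t(c_n)\}=\Phi(c_n)^{K_n}+o(1).
\]
For the two edges together,
\[
2\Phi(c_n)^{K_n}-1-o(1)\le\inf_{F\in\F_n}P_F\{\mathcal C_l(c_n)\cap\mathcal C_u(c_n)\}\le\Phi(c_n)^{2K_n}+o(1).
\]
\end{theorem}

Thus $c_\alpha(K_n)$ is asymptotically exact for a one-sided band. The value $c_{\alpha/2}(K_n)$ gives a two-sided band whose asymptotic worst-case coverage lies between $1-\alpha$ and $1-\alpha+\alpha^2/4$. Neither requires a bootstrap or a search over endpoints. For $\tau_n=n^{-\gamma}$ we have $K_n=\lceil\log_2\{1/(1-\gamma)\}\rceil$. For $\tau_n=n^{-1}\exp\{(\log\log n)^2\}$ we have $K_n\sim\log_2\log n$, and hence
\[
c_\alpha(K_n)\sim c_{\alpha/2}(K_n)\sim\sqrt{2\log\log\log n}.
\]

The proof also shows that the lower bounds on coverage are uniform over benchmarks with the same constant $C$. They continue to hold on the data-driven ranges $\{x\in\I_t:2\tau_n\le\hat\theta_t(x)\le1-2\tau_n\}$. The approximations absorb powers of $\log n$, and we make no claim about their accuracy at a given sample size.

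We next compare these values with the critical value $c_n^\fim$ of \cite{IO}. Their validity theorem assumes variances bounded away from zero, but their defining formula makes sense on growing ranges as well. One of the assignments in that formula takes the lower endpoint everywhere. Hence, at the benchmark and on any index set containing $\X_{l,n}$, the value $c_n=c_n^\fim$ satisfies
\begin{equation}\label{eq:fim}
P^\circ\left[\sup_{x\in\X_{l,n}}\frac{\sqrt n\,(\hat D-D^\circ)(a_l(x),x)}{\sigma_l(x)}\le c_n\right]\ge1-\alpha .
\end{equation}

\begin{proposition}\label{prop:fim}
Under Assumptions~\ref{as:regular} and~\ref{as:range}, \eqref{eq:fim} implies $c_n\ge\{1-o(1)\}\sqrt{2\log\log(1/\tau_n)}$.
\end{proposition}

\subsection{Lower Bound for Arbitrary Bands}\label{subsec:lower}

We now drop the form \eqref{eq:band}. Let $\T=\{l\}$ for a one-sided band and $\T=\{l,u\}$ for a two-sided band. A band is any collection of statistics $\hat\ell_t(x)$ with $t\in\T$ and $x\in\X_{t,n}$. With the signs $\epsilon_l=1$ and $\epsilon_u=-1$, we call it \emph{valid} if
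\[
\liminf_{n\to\infty}\inf_{F\in\F_n}P_F\big[\epsilon_t\{\theta(x)-\hat\ell_t(x)\}\ge0\text{ for all }t\in\T,\ x\in\X_{t,n}\big]\ge1-\alpha .
\]
We measure how far it extends beyond the Makarov bounds, in standard errors, by the worst-case median excess length
\[
\W_n\coloneqq\sup_{F\in\F_n}\ \max_{t\in\T}\ \sup_{x\in\X_{t,n}}\operatorname{med}_F\left[\frac{\sqrt n\,\epsilon_t\{\theta_t(x;F)-\hat\ell_t(x)\}}{\sigma_t(x)}\right].
\]
Part (i) below shows that $\W_n$ extends the notion of a critical value to arbitrary bands.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:regular} and~\ref{as:range} hold, and put $c_n^*\coloneqq c_\alpha(|\T|K_n)$.
\begin{itemize}
\item[(i)] The band \eqref{eq:band} with $c=c_{\alpha/|\T|}(K_n)$ is valid and has $\W_n=c_{\alpha/|\T|}(K_n)+o(1)$.
\item[(ii)] Every valid band has $\W_n\ge c_n^*-z_{1/2+\alpha}-o(1)$.
\item[(iii)] Suppose that $R<\infty$, so that $c_n^*$ is eventually a constant $c^*$, and that $\alpha c^*\le0.7$. Then every valid band has $\W_n\ge c^*-o(1)$.
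\end{itemize}
\end{theorem}

By (ii), the rate $\sqrt{2\log\log\log n}$ cannot be improved, even in its constant. At $\alpha=0.05$ we have $z_{1/2+\alpha}<0.13$, and the condition $\alpha c^*\le0.7$ holds whenever $|\T|K_n\le10^{40}$. Table~\ref{tab} shows the first four steps.

\begin{table}[h]
\centering
\begin{tabular}{cccc}
\toprule
$\gamma$ & $K_n$ & One-sided (exact) & Two-sided (lower and upper bounds)\\
\midrule
$(0,1/2)$ & 1 & 1.645 & 1.955 to 1.960\\
$(1/2,3/4)$ & 2 & 1.955 & 2.234 to 2.239\\
$(3/4,7/8)$ & 3 & 2.121 & 2.386 to 2.391\\
$(7/8,15/16)$ & 4 & 2.234 & 2.490 to 2.494\\
\bottomrule
\end{tabular}
\caption{Smallest asymptotic $\W_n$ among all valid 95\% bands when $\tau_n=n^{-\gamma}$. In every row, $c_n^\fim\to\infty$.}\label{tab}
\end{table}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{subsec:coverage}}

We begin with three lemmas. Write $\theta^-(x)\coloneqq P_F(Y_1-Y_0<x)\le\theta(x)$ and $s(x)\coloneqq\theta^-(x)-\theta_l(x)$. If the arms are exchanged, the values of $\theta_l$ and $\theta^-$ at $-x$ become $1-\theta_u(x)$ and $1-\theta(x)$. Every statement below about the lower bound therefore has a counterpart for the upper bound.

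\begin{lemma}\label{lem:contact}
Let $F$ have continuous marginals and let $x<x'$. Let $a$ and $a'$ maximize $D(\cdot,x)$ and $D(\cdot,x')$, and put $b=a-x$ and $b'=a'-x'$. Then the intervals
\[
J_0\coloneqq[(a\wedge a')-x',\ b\wedge b'),\qquad J_1\coloneqq[a\vee a',\ (b\vee b')+x')
\]
have total length $x'-x$, and $s(x)+s(x')\ge P_F(Y_0\in J_0)+P_F(Y_1\in J_1)$.
\end{lemma}

\begin{proof}
The lengths are $\{(a+x'-x)\wedge a'\}-(a\wedge a')$ and $\{(a+x'-x)\vee a'\}-(a\vee a')$. They are nonnegative and sum to $x'-x$. Let
\[
\chi\coloneqq\one\{Y_1-Y_0<x\}-\one\{Y_1<a\}+\one\{Y_0<b\},
\]
and define $\chi'$ likewise from $(x',a',b')$. Then $\E\chi=s(x)$. Also, $\chi$ is a nonnegative integer, because $Y_1<a$ and $Y_0\ge b$ imply $Y_1-Y_0<x$.

Suppose that $\chi=\chi'=0$. If $Y_0<b\wedge b'$, then $Y_1<a\wedge a'$ and $Y_1-Y_0\ge x'$, so $Y_0\notin J_0$. If $Y_1\ge a\vee a'$, then $Y_0\ge b\vee b'$ and $Y_1-Y_0\ge x'$, so $Y_1\notin J_1$. Thus each of the events $Y_0\in J_0$ and $Y_1\in J_1$ forces $\chi+\chi'\ge1$. If both occur, then $\chi\ge1$ and $\chi'\ge1$. Hence $\chi+\chi'\ge\one\{Y_0\in J_0\}+\one\{Y_1\in J_1\}$, and we take expectations.
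\end{proof}

From now on $n$ is large, and all $O(\cdot)$ and $o(\cdot)$ bounds are nonrandom and uniform over $F\in\F_n$ and the evaluation points. Put
\[
N\coloneqq n\tau_n,\qquad\lambda\coloneqq\Lambda(n^{-3}),\qquad r\coloneqq\lambda^{-6},\qquad r'\coloneqq r^C/(2\lambda^3).
\]
Note that $\lambda\ge3\log n$, that $\lambda$ is at most a power of $\log n$, and that $K_n=O(\log\log n)$.

On an enlarged probability space, there are independent Brownian bridges $B_0,B_1$ and an event $E_n$ with $P_F(E_n^c)\le1/n$ on which, for all $d,y,p,p'$,
\begin{equation}\label{eq:kmt}
|\sqrt n(\hat F_d-F_d)(y)-B_d(F_d(y))|\le\frac{\lambda^2}{\sqrt n},\qquad|B_d(p)-B_d(p')|\le\lambda\sqrt{|p-p'|+1/n}.
\end{equation}
The first bound follows from the theorem of \cite{KMT}: the supremum of its left side exceeds $(c_1\log n+z)/\sqrt n$ with probability at most $c_2\exp(-c_3z)$, for universal positive constants. The second follows from Gaussian tail bounds and a union bound, applied to the increments between points of the grid $\{j/n\}$ and to the maximal increments within its cells.

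Define the standard normal variables
\[
Z_t(x)\coloneqq\epsilon_t\,\frac{B_1(F_1(a_t(x)))-B_0(F_0(a_t(x)-x))}{V(a_t(x),x)^{1/2}} .
\]
For $p\le p'$, the bridge covariance $p(1-p')$ lies between $0$ and $\min\{p(1-p),p'(1-p')\}$. Consequently,
\begin{equation}\label{eq:corr}
0\le\operatorname{Corr}\{Z_t(x),Z_t(x')\}\le\{V(a_t(x'),x')/V(a_t(x),x)\}^{1/2}.
\end{equation}

\begin{lemma}\label{lem:local}
Let Assumptions~\ref{as:regular} and~\ref{as:range} hold, and let $x,x'\in\X_{l,n}$. Write $v=\sigma_l^2(x)$, $v'=\sigma_l^2(x')$, $y_1=a_l(x)$ and $y_0=y_1-x$.
\begin{itemize}
\item[(i)] $\tau_n/2\le\theta_l^\circ(x)\{1-\theta_l^\circ(x)\}\le v\le1-\theta_l^\circ(x)$, and $v\lambda^{-4}\le f_d(y)\le v\lambda^2$ whenever $|y-y_d|\le1/\lambda$.
\item[(ii)] $D(\cdot,x)$ attains its maximum, and does so only within distance $r$ of $y_1$. On $E_n$, the same is true of $\hat D(\cdot,x)$. Moreover, $|\theta_l(x)-\theta_l^\circ(x)|/v$ is negligible, and so is $|\hat\theta_l(x)-\theta_l^\circ(x)|/v$ on $E_n$.
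\item[(iii)] On $E_n$, we have $Z_l(x)=O(\lambda)$, $\hat\sigma_l(x)/\sigma_l(x)=1+O(\lambda^{-4})$, and
\[
\sqrt n\{\hat\theta_l(x)-\theta_l(x)\}/\hat\sigma_l(x)=Z_l(x)+O(1/\lambda).
\]
\item[(iv)] If $|x-x'|\le r'$, then $Z_l(x)-Z_l(x')=O(1/\lambda)$ on $E_n$.
\item[(v)] If $|x-x'|\ge r'$, then $s(x)+s(x')\ge r'\lambda^{-4}\min(v,v')/2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) With $p=F_1^\circ(y_1)$ and $q=F_0^\circ(y_0)$, we have $\theta_l^\circ(x)=p-q$ and $v=p(1-p)+q(1-q)\le1-p+q$. Also, $v-(p-q)(1-p+q)=2q(1-p)\ge0$. This proves the first claim.

The first-order condition gives $f_1^\circ(y_1)=f_0^\circ(y_0)$. One of the $V_d^\circ(y_d)$ is at least $v/2\ge1/n$, so this common density is at least $v/(2\lambda)$. It is also at most $V_d^\circ(y_d)\Lambda(V_d^\circ(y_d))$ for each $d$. This excludes $V_d^\circ(y_d)<n^{-2}$, and then gives $v/(2\lambda^2)\le V_d^\circ(y_d)\le v$. Wherever $V_d^\circ\ge n^{-3}$, we have $|(\log V_d^\circ)'|\le f_d^\circ/V_d^\circ\le\lambda$. Thus $V_d^\circ$ changes by a factor of at most $3$ within distance $1/\lambda$ of $y_d$. On that interval $v/(6\lambda^3)\le f_d^\circ\le3v\lambda$, which implies the second claim.

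(ii) The definition of $\F_n$ gives $|F_d-F_d^\circ|\le2\rho_nV_d^\circ$ and $V_d/V_d^\circ=1+O(\rho_n)$. On $E_n$, \eqref{eq:kmt} gives $|\hat F_d-F_d|\le\lambda\sqrt{2V_d/n}+2\lambda^2/n$. Since $1/n\le2v/N$, there is a negligible $\eta_n$ such that
\begin{equation}\label{eq:relative}
|F_d-F_d^\circ|\le\eta_n(v+V_d^\circ)\quad\text{and, on }E_n,\quad|\hat F_d-F_d^\circ|\le\eta_n(v+V_d^\circ).
\end{equation}
For $|y-y_1|\ge r$, Assumption~\ref{as:regular}(ii) then yields
\[
D(y_1,x)-D(y,x)\ge(r^C/\lambda-6\eta_n)\{v+V^\circ(y,x)\}>0,
\]
and likewise for $\hat D$ on $E_n$. The maxima are attained because $D$ is continuous and $\hat D$ takes finitely many values. The last claim follows from \eqref{eq:relative}, since $V^\circ(y,x)\le3v$ for $|y-y_1|\le r$.

(iii) The bound $Z_l(x)=O(\lambda)$ follows from \eqref{eq:kmt} with $p'\in\{0,1\}$. By (i) and \eqref{eq:kmt}, for $|y-y_d|\le2r$,
\begin{equation}\label{eq:window}
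|F_d(y)-F_d(y_d)|\le2v\lambda^{-4},\qquad|B_d(F_d(y))-B_d(F_d(y_d))|\le2\sqrt v/\lambda .
\end{equation}
Hence $\sqrt n(\hat D-D)(y,x)=\sqrt v\{Z_l(x)+O(1/\lambda)\}$ uniformly over $|y-y_1|\le r$. By (ii), the same expansion holds for $\sqrt n\{\hat\theta_l(x)-\theta_l(x)\}$. Finally, (ii), \eqref{eq:relative} and \eqref{eq:window} give $\hat\sigma_l^2(x)=v\{1+O(\lambda^{-4})\}$.

(iv) We may assume $v\ge v'$. Put $a=a_l(x)$ and $a'=a_l(x')$. By (i) and the optimality of $a'$,
\[
D^\circ(a,x)-D^\circ(a',x)\le D^\circ(a,x')-D^\circ(a',x')+r'\lambda^2(v+v')\le vr^C/\lambda .
\]
Assumption~\ref{as:regular}(ii) now implies $|a-a'|\le r$. By \eqref{eq:window}, the numerators of $Z_l(x)$ and $Z_l(x')$ differ by $O(\sqrt v/\lambda)$, and both denominators are $\sqrt v\{1+O(\lambda^{-4})\}$.

(v) Apply Lemma~\ref{lem:contact}. Some $J_d$ has length at least $r'/2$. By (ii), one of its endpoints is within $r$ of $y_d$ or of the corresponding point for $x'$. By (i), $f_d\ge\lambda^{-4}\min(v,v')$ on the part of $J_d$ within $r'/2$ of this endpoint.
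\end{proof}

We next construct the least favorable distributions. Let $k$ be the largest integer with $(\lambda^2N)^{2^{k-1}}\le n$. Since $\lambda^2\tau_n\to0$ and $\log(\lambda^2N)\sim\log N$, Assumption~\ref{as:range} gives $k\ge1$ and $k/K_n\to1$. Put
\[
e_j\coloneqq(\lambda^2N)^{2^{k-j}}/(n\lambda^2),\qquad j=1,\dots,k.
\]
Then
\begin{equation}\label{eq:levels}
e_1\le\lambda^{-2},\qquad e_k=\tau_n,\qquad e_{j+1}=\lambda^{-1}\sqrt{e_j/n},\qquad e_{j+1}/e_j\le1/N .
\end{equation}
The functions $\theta_t^\circ$ are continuous and nondecreasing, with limits $0$ and $1$. We can therefore choose $x_{t,j}\in\X_{t,n}$ with $\theta_l^\circ(x_{l,j})=1-e_j$ and $\theta_u^\circ(x_{u,j})=e_j$. By Lemma~\ref{lem:local}(i), $e_j/2\le\sigma_t^2(x_{t,j})\le e_j$.

\begin{lemma}\label{lem:ladder}
Let Assumptions~\ref{as:regular} and~\ref{as:range} hold, and fix any marginals permitted by $\F_n$.
\begin{itemize}
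\item[(i)] Some joint distribution with these marginals satisfies, for all $t$ and $j$,
\[
\sqrt n\,|\theta(x_{t,j})-\theta_t(x_{t,j})|/\sigma_t(x_{t,j})=O(1/\lambda).
\]
\item[(ii)] Let $Z=\{Z_t(x_{t,j}):t\in\T,\ j\le k\}$, with correlation matrix $\Gamma$. The off-diagonal entries of $\Gamma$ are $O(\lambda^{-2})$. The standard normal vector $\xi\coloneqq\Gamma^{-1/2}Z$ satisfies $\|\xi-Z\|_\infty=O(k/\lambda)$ on $E_n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $e_j'\coloneqq1-\theta_l(x_{l,j})-1/n$, which is $e_j\{1+o(1)\}$ by Lemma~\ref{lem:local}(ii). Define $p_{k+1}\coloneqq0$ and $p_j\coloneqq e_j'-p_{j+1}$. By \eqref{eq:levels} and downward induction, $p_{j+1}<p_j\le e_j'$.

Let $Y_d=F_d^{-1}(U_d)$, where $U_0$ is uniform on $(0,1)$ and
\[
U_1\coloneqq U_0+1-e_j'\qquad\text{when }U_0\in(p_{j+1},p_j).
\]
This translates $(p_{j+1},p_j)$ onto $(1-p_j,1-p_{j+1})$. Up to finitely many points, it thus maps $(0,p_1)$ onto $(1-p_1,1)$ and preserves Lebesgue measure. On the $j$th piece,
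\[
F_1(Y_1)-F_0(Y_0)=1-e_j'>\theta_l(x_{l,j})\ge F_1(Y_1)-F_0(Y_1-x_{l,j}),
\]
so $Y_1-Y_0>x_{l,j}$. Since $x_{l,j}$ increases with $j$, the pieces $j,\dots,k$ together give
\[
\theta(x_{l,j})\le1-p_j=\theta_l(x_{l,j})+1/n+p_{j+1}.
\]
By \eqref{eq:levels}, $1/n+p_{j+1}=O(\lambda^{-1}\sqrt{e_j/n})$, which proves the claim for $t=l$.

So far we have used only values of $U_0$ near $0$ and of $U_1$ near $1$. The same construction with the arms exchanged handles $t=u$, and it uses only values of $U_0$ near $1$ and of $U_1$ near $0$. The unused values form two intervals of equal length, which we match by a translation. Then $U_1$ is uniform, as required.

(ii) For two points with the same $t$, the correlation is $O(N^{-1/2})$ by \eqref{eq:corr} and \eqref{eq:levels}. At $x_{l,i}$, the arguments of $B_1$ and $B_0$ are within $2e_i$ of $1$ and $0$, respectively. At $x_{u,j}$, they are within $2e_j$ of $0$ and $1$. The covariance of the numerators is therefore at most $8e_ie_j$ in absolute value, and the correlation is $O(\sqrt{e_ie_j})=O(\lambda^{-2})$. By the binomial series, the absolute row sums of $\Gamma^{-1/2}-I$ are $O(k\lambda^{-2})$. Since $\|Z\|_\infty=O(\lambda)$ on $E_n$, the last claim follows.
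\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
We use two elementary facts. First, $|\Phi(c+\delta)^m-\Phi(c)^m|\le m|\delta|$. Second, $\sup_{p\in[0,1]}|p^m-p^{m'}|\to0$ when $m/m'\to1$.

\paragraph{Step 1: Lower bounds on coverage.}
Fix $F\in\F_n$ and let
\[
A\coloneqq\{x\in\X_{l,n}:s(x)\le\lambda^2\sigma_l(x)/\sqrt n\}.
\]
On $E_n$, Lemma~\ref{lem:local}(iii) gives $\hat\theta_l\le\theta^-$ on $\X_{l,n}\setminus A$, so the edge cannot fail there.

Let $x_1,\dots,x_m\in A$ be at mutual distance at least $r'$, ordered so that $v_j\coloneqq\sigma_l^2(x_j)$ is nonincreasing. By Lemma~\ref{lem:local}(v), $r'\lambda^{-4}v_{j+1}/2\le2\lambda^2\sqrt{v_j/n}$. With $M\coloneqq4\lambda^6/r'$, this reads
\[
nv_{j+1}/M^2\le(nv_j/M^2)^{1/2}.
\]
Iterating gives $N/(2M^2)\le nv_m/M^2\le n^{2^{-(m-1)}}$. As $\log M=o(\log N)$, we obtain $2^{m-1}\le R_n\{1+o(1)\}$. By Assumption~\ref{as:range}, $m\le\bar K_n$, where $\bar K_n\coloneqq K_n$ if $R<\infty$ and $\bar K_n\coloneqq K_n+1$ otherwise.

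Now take such a collection with $m$ maximal. Every point of $A$ is within $r'$ of some $x_j$. By Lemma~\ref{lem:local}(iii) and (iv), there is a constant $C'$ such that the lower edge is at most $\theta^-$ on all of $\X_{l,n}$ whenever $E_n$ occurs and $Z_l(x_j)\le c_n-C'/\lambda$ for all $j$. The $Z_l(x_j)$ are nonnegatively correlated by \eqref{eq:corr}. The inequality of \cite{Slepian} thus gives
\[
P_F\{\mathcal C_l(c_n)\}\ge\Phi(c_n-C'/\lambda)^{\bar K_n}-1/n=\Phi(c_n)^{K_n}-o(1).
\]
Exchanging the arms gives the same bound for $\mathcal C_u(c_n)$, and a union bound gives the two-sided one. The error terms in this step depend only on $C$ and the sequence $\tau_n$.

\paragraph{Step 2: Upper bounds on coverage.}
Take the benchmark marginals with the joint distribution of Lemma~\ref{lem:ladder}(i). On $E_n$, coverage at the points $x_{t,j}$ with $t\in\T$ forces every coordinate of $\xi$ to be at most $c_n+O(k/\lambda)$, by Lemmas~\ref{lem:local}(iii) and~\ref{lem:ladder}. Since $k^2/\lambda\to0$, the coverage probability is at most
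\[
\Phi(c_n)^{|\T|k}+o(1)=\Phi(c_n)^{|\T|K_n}+o(1).
\]
The upper edge alone is handled by exchanging the arms.
\end{proof}

To justify the data-driven ranges, consider $x\in\I_l$ with $\theta_l^\circ(x)\in\{\tau_n,1-\tau_n\}$. Then $\sigma_l^2(x)\le\lambda\tau_n$: in the first case let $y\to\infty$ in Assumption~\ref{as:regular}(ii), and in the second use Lemma~\ref{lem:local}(i). Lemma~\ref{lem:local}(ii) gives $\hat\theta_l(x)=\theta_l^\circ(x)+o(\tau_n)$ on $E_n$. Since $\hat\theta_l$ is monotone, the data-driven range is contained in $\X_{l,n}$ on $E_n$.

\begin{proof}[Proof of Proposition~\ref{prop:primitive}]
We drop the superscript $\circ$. In this proof, constants depend only on the two densities. The curvature bounds imply
\[
|\omega_d'(y)|\lesssim1+|y|,\qquad f_d(y)\lesssim\exp(-c_0y^2),\qquad f_d(y)/V_d(y)\asymp1+|y|
\]
for some $c_0>0$, the last by the usual Mills ratio comparison. This gives Assumption~\ref{as:regular}(i).

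For (ii), it suffices to treat $t=l$. Fix $x$, put $q(y)\coloneqq\omega_0(y-x)-\omega_1(y)$, and let $\nu$ be the measure with density $g(y)\coloneqq f_1(y)+f_0(y-x)$. Then
\[
\partial_yD=g\tanh(q/2),\qquad|\partial_yV|\le g.
\]
A maximizer $a$ is a root of $q$, and one of $|a|$ and $|a-x|$ is at least $|x|/2$. Hence $\sigma^2\coloneqq V(a,x)\lesssim g(a)\lesssim\exp(-c_0x^2/4)$, and so $1+|x|\lesssim\log(e/\sigma^2)$. It is therefore enough to show, for some fixed $w\in(0,1]$, that
\begin{equation}\label{eq:target}
D(a,x)-D(y,x)\gtrsim\delta^2\{\sigma^2+V(y,x)\},\qquad\delta\coloneqq\min\{|y-a|,\,w/(1+|x|)\}.
\end{equation}

\paragraph{Case 1: Separated curvatures.}
The map $(Y_0,Y_1)\mapsto(-Y_1,-Y_0)$ preserves the claim and exchanges the curvatures, so we may assume $\sup\omega_1''<\inf\omega_0''$. Then $q''\gtrsim1$. As both densities integrate to one, $q$ has exactly two roots $a<a_+$. Both are $O(1+|x|)$, because $q(0)=O(1+x^2)$ and $q'(0)=O(1+|x|)$. The function $D(\cdot,x)$ increases from $0$ up to $a$, decreases up to $a_+$, and then increases to $0$.

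The total variation distance between $f_1$ and $f_0(\cdot-x)$ is positive and continuous in $x$, and it tends to $1$ as $|x|\to\infty$. It is also at most $(a_+-a)\sup f_0$. Thus $a_+-a\ge2w$ for a fixed $w\in(0,1]$, and
\[
|q(y)|\gtrsim|y-a||y-a_+|\gtrsim\operatorname{dist}(y,\{a,a_+\}).
\]
Within distance $\delta$ of either root, $g$ varies by at most a constant factor. So if an interval $J$ has length at least $\delta$, a fixed fraction of $\nu(J)$ lies at distance at least $\delta/8$ from both roots. Consequently,
\begin{equation}\label{eq:interval}
\int_J|\partial_yD|\gtrsim\delta\,\nu(J).
\end{equation}
If $y\le a_+$, let $J$ be the interval between $a$ and $y$. Then $\nu(J)\gtrsim\delta g(a)\gtrsim\delta\sigma^2$ and $V(y,x)\le\sigma^2+\nu(J)$, so \eqref{eq:interval} gives \eqref{eq:target}. If $y>a_+$, the left side of \eqref{eq:target} is the integral of $|\partial_yD|$ over $(-\infty,a]\cup[y,\infty)$. These half-lines have $\nu$-measure at least $\sigma^2$ and $V(y,x)$, so \eqref{eq:interval} again applies.

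\paragraph{Case 2: General curvatures.}
Let $\mu_d$ be the mode of $f_d$. Outside $J_x\coloneqq[\mu_1,\mu_0+x]$, we have $D(y,x)\le\max\{F_1(\mu_1),1-F_0(\mu_0)\}<1$, while $\theta_l(x)\to1$ as $x\to\infty$. For all large $x$, a maximizer $a$ therefore exists in $J_x$, and \eqref{eq:target} holds outside $J_x$. On $J_x$, we have $-q'\gtrsim x+\mu_0-\mu_1$, so $|q(y)|\ge|y-a|$ for large $x$. The argument of Case 1, with $w=1$ and $J$ the interval between $a$ and $y$, gives \eqref{eq:target} on $J_x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fim}]
By \eqref{eq:kmt}, the process in \eqref{eq:fim} equals $Z_l(x)+o(1)$ on $E_n$. Fix $b>2$. The set $\X_{l,n}$ contains $J\sim\log(1/\tau_n)/\log b$ points at which $1-\theta_l^\circ$ takes successive values $b^{-j}$. By \eqref{eq:corr} and Lemma~\ref{lem:local}(i), the correlations of $Z_l$ at these points are at most $\varrho\coloneqq\sqrt{2/b}$. By Slepian's inequality, their maximum stochastically dominates $\sqrt\varrho\,\zeta_0+\sqrt{1-\varrho}\max_{1\le j\le J}\zeta_j$, where the $\zeta_j$ are independent standard normals. Hence $c_n\ge\{1-o(1)\}\sqrt{2(1-\varrho)\log J}$. Let $b\to\infty$.
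\end{proof}

\subsection{Proofs for Section~\ref{subsec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In (i), validity follows from Theorem~\ref{thm:coverage}. By Lemma~\ref{lem:local}(iii), the standardized excess length equals $c-Z_t(x)+o(1)$ on $E_n$, so its median is $c+o(1)$ uniformly.

For (ii) and (iii), we embed a Gaussian shift experiment of dimension $m\coloneqq|\T|k$ and place a diffuse prior on it. This is the classical local minimax device \citep[Chapter 8]{vdV}. We give the details because $m$ may grow.

\paragraph{Step 1: A family of alternatives.}
Index the pairs $(t,j)\in\T\times\{1,\dots,k\}$ by $i$, and write $x_i=x_{t,j}$, $a_i=a_t(x_i)$, $\sigma_i=\sigma_t(x_i)$ and $\epsilon_i=\epsilon_t$. Let $\psi_1$ and $\psi_0$ be the vectors with coordinates
\[
\psi_{1i}(y)\coloneqq\epsilon_i\frac{\one\{y\le a_i\}-F_1^\circ(a_i)}{\sigma_i},\qquad
\psi_{0i}(y)\coloneqq-\epsilon_i\frac{\one\{y\le a_i-x_i\}-F_0^\circ(a_i-x_i)}{\sigma_i}.
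\]
Let $Z,\Gamma,\xi$ be as in Lemma~\ref{lem:ladder}(ii) at the benchmark, so that $\Gamma=\sum_d\E^\circ[\psi_d(Y_d)\psi_d(Y_d)^\top]$. For $\|h\|_\infty\le H\coloneqq(\log n)^{1/4}$, put
\[
f_d^h\coloneqq f_d^\circ(1+g_d),\qquad g_d\coloneqq h^\top\psi_d/\sqrt n .
\]
These are permitted densities, since $g_d$ has mean zero and $|g_d|\le mH\sqrt{2/N}\le\rho_n$. Let $F^h\in\F_n$ be the joint distribution that Lemma~\ref{lem:ladder}(i) provides for them.

The perturbation changes $D(a_i,x_i)$ by exactly $\epsilon_i\sigma_i(\Gamma h)_i/\sqrt n$. For $|y-a_i|\le r$, the change in $D(y,x_i)$ differs from this by $O(mH\lambda^{-2}\sigma_i/\sqrt n)$, by the Cauchy--Schwarz inequality and the first bound in \eqref{eq:window}. Also, $(\Gamma h)_i=h_i+O(mH\lambda^{-2})$ and $mH\le\lambda$. Lemma~\ref{lem:local}(ii) therefore gives
\[
\sqrt n\,\epsilon_i\{\theta_t(x_i;F^h)-\theta_t^\circ(x_i)\}/\sigma_i=h_i+O(1/\lambda).
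\]
By Lemma~\ref{lem:ladder}(i), this remains true with $\theta(x_i;F^h)$ in place of $\theta_t(x_i;F^h)$.

Given a valid band, define the statistics $T_i\coloneqq\sqrt n\,\epsilon_i\{\hat\ell_t(x_i)-\theta_t^\circ(x_i)\}/\sigma_i$. Suppose that $\W_n\le w_n$ along a subsequence, where $0\le w_n\le c_n^*$. Along it, for a constant $C'$ and uniformly over $\|h\|_\infty\le H$,
\begin{equation}\label{eq:two}
\begin{split}
&P_{F^h}(h_i-T_i\ge-C'/\lambda\text{ for all }i)\ge1-\alpha-o(1),\\
&P_{F^h}(h_i-T_i\le w_n+C'/\lambda)\ge1/2\quad\text{for each }i .
\end{split}
\end{equation}

\paragraph{Step 2: Gaussian approximation of the likelihood.}
Let $L_h$ be the likelihood ratio of the data under $F^h$ against the benchmark. With sums taken over both samples,
\[
\log L_h=\sum g_d-\tfrac12\{1+O(\rho_n)\}\sum g_d^2 .
\]
Work under the benchmark. On $E_n$, the first sum differs from $h^\top Z$ by a negligible amount, by \eqref{eq:kmt}. The second sum has mean $h^\top\Gamma h$, summands at most $\rho_n^2$, and variance at most $\rho_n^2h^\top\Gamma h$. By Bernstein's inequality, it differs from its mean by a negligible amount with probability $1-O(1/n)$. Lemma~\ref{lem:ladder}(ii) now gives
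\[
L_h=\{1+o(1)\}G_h,\qquad G_h\coloneqq\exp(h^\top\xi-\|h\|_2^2/2),
\]
outside an event of benchmark probability $O(1/n)$. Both $L_h$ and $G_h$ have mean one, and $\E^\circ G_h^2=\exp(\|h\|_2^2)\le\exp(mH^2)=n^{o(1)}$. By the Cauchy--Schwarz inequality, uniformly over $\|h\|_\infty\le H$,
\begin{equation}\label{eq:tv}
\E^\circ|L_h-G_h|=2\E^\circ(G_h-L_h)_+\le o(1)+O(n^{-1/2+o(1)})=o(1).
\end{equation}

\paragraph{Step 3: Reduction to a random critical value.}
Let $\pi=N(0,HI_m)$. It gives probability at most $2m\exp(-H/2)=o(1)$ to $\{\|h\|_\infty>H\}$. Define the probability measure $Q(dh,d\omega)\coloneqq G_h(\omega)\,\pi(dh)P^\circ(d\omega)$. By \eqref{eq:tv}, both inequalities in \eqref{eq:two} hold under $Q$ up to $o(1)$.

Under $Q$, conditionally on $\omega$, the $h_i$ are independent $N(\beta\xi_i,\beta)$ with $\beta\coloneqq H/(1+H)$. Put $S_i\coloneqq(\beta\xi_i-T_i)/\sqrt\beta\in[-\infty,\infty]$. Since $m/\lambda\to0$ and $w_n/H\to0$, we obtain
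\[
\E_Q\prod_{i=1}^m\Phi(S_i)\ge1-\alpha-o(1),\qquad\min_i\E_Q\Phi(w_n-S_i)\ge\tfrac12-o(1).
\]
By the inequality of arithmetic and geometric means, $\prod_i\Phi(S_i)\le m^{-1}\sum_i\Phi(S_i)^m$. Let $S$ be $S_i$ at an independent, uniformly chosen index. Then, for some $\alpha_n\to\alpha$,
\begin{equation}\label{eq:reduced}
\E\,\Phi(S)^m\ge1-\alpha_n,\qquad\E\,\Phi(w_n-S)\ge\tfrac12-o(1).
\end{equation}

\paragraph{Step 4: Proof of (ii).}
Let $\zeta_1,\dots,\zeta_m$ be independent standard normals, independent of $S$. The $m$ events $\{\zeta_i>S\ge\max_{j\ne i}\zeta_j\}$ are disjoint and equally likely. They lie in $\{\max_j\zeta_j>S\}$, so by \eqref{eq:reduced} each has probability at most $\alpha_n/m$. The Neyman--Pearson lemma, for a shift of $\zeta_1$ by $w_n\ge0$, gives
\[
P\Big(\zeta_1+w_n>S\ge\max_{j\ne1}\zeta_j\Big)\le\Phi(w_n-z_{1-\alpha_n/m}).
\]
Adding $P(\max_{j\ne1}\zeta_j>S)\le\alpha_n$ yields $\E\,\Phi(w_n-S)\le\alpha_n+\Phi(w_n-z_{1-\alpha_n/m})$. Moreover, $z_{1-\alpha_n/m}\ge c_n^*-o(1)$, because $m/(|\T|K_n)\to1$ and $c_\alpha(\kappa)\le z_{1-\alpha/\kappa}$. For any small $\varepsilon>0$, the choice $w_n=c_n^*-z_{1/2+\alpha}-\varepsilon$ therefore contradicts \eqref{eq:reduced}.

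\paragraph{Step 5: Proof of (iii).}
Now $m=|\T|K_n$ is eventually constant. Write $c=c^*$, so that $\Phi(c)^m=1-\alpha$, and take $w_n=c-\varepsilon$ for a small $\varepsilon>0$. Passing to a weak limit on $[-\infty,\infty]$ in \eqref{eq:reduced} gives a variable $S$ with
\[
\E\,\Phi(S)^m\ge1-\alpha,\qquad\E\,\Phi(c-\varepsilon-S)\ge\tfrac12 .
\]
The first inequality gives $P(S=-\infty)\le\alpha$. The second then shows that $S$ is finite with positive probability, and hence $\E\,\Phi(c-S)>1/2$. Define
\[
\Psi(z)\coloneqq\Phi(c-z)+\mu\,\Phi(z)^m,\qquad\mu\coloneqq\frac{\phi(0)}{m\Phi(c)^{m-1}\phi(c)} .
\]
We have shown that $\E\Psi(S)>1/2+\mu(1-\alpha)=\Psi(c)$. To reach a contradiction, we show that $c$ maximizes $\Psi$ on $[-\infty,\infty]$.

The Mills ratio bound $\phi(c)\le(c+1/c)\{1-\Phi(c)\}$, together with $1<c\le0.7/\alpha$ and $\alpha\le0.1$, gives
\begin{equation}\label{eq:mills}
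\frac{m\phi(c)}{\Phi(c)}\le\Big(c+\frac1c\Big)m\{(1-\alpha)^{-1/m}-1\}\le\Big(c+\frac1c\Big)\frac{\alpha}{1-\alpha}<0.794<2\phi(0)<c .
\end{equation}
The derivative $\Psi'(z)$ has the sign of $(m-1)\log\{\Phi(z)/\Phi(c)\}-c(z-c)$. This function is concave and vanishes at $c$, where its slope is negative by \eqref{eq:mills}. So $\Psi$ decreases on a possibly empty initial half-line, then increases up to $c$, and decreases afterwards. Finally, by \eqref{eq:mills},
\[
\Psi(c)=\frac12+\frac{\phi(0)\Phi(c)}{m\phi(c)}>1=\Psi(-\infty).
\]
Thus $c$ is the maximizer, which completes the proof.
\end{proof}

\end{document}
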